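\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\theoremstyle{definition}
\newtheorem*{problem}{Problem}

\newcommand{\Fcal}{\mathcal{F}}
\newcommand{\Lcal}{\mathcal{L}}
\newcommand{\cost}{\operatorname{cost}}

\title{Facility Leasing with Penalties by Induction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We give a short proof that metric facility leasing with linear penalties has a
polynomial-time 3-approximation algorithm, a result stated by de Lima, San Felice and
Lee~\cite{LSL16}. Their primal-dual algorithm is replaced by a single induction: delete a
shortest lease, lower the penalties to account for it, and solve what remains. As in their
work, the factor also holds against the natural linear relaxation.
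\end{abstract}

\section{Introduction}

The metric facility location problem asks which facilities to open when we pay for each
open facility and for the distance from each client to the nearest one. Two classical
3-approximations are the primal-dual algorithm of Jain and Vazirani~\cite{JV01} and the
greedy algorithm of Mettu and Plaxton~\cite{MP03}. Much more involved methods now reach the
hardness threshold of about $1.463$; see Hajiaghayi, Mahdian and Mirrokni~\cite{HMM26} and
the references there.

In the version with (linear) penalties, each client $j$ may be left unserved at a price
$\pi_j$. Charikar \emph{et~al.}~\cite{CKMN01} gave a primal-dual 3-approximation for this
version, and Inamdar, Pai and Pemmaraju~\cite{IPP18} adapted the Mettu--Plaxton algorithm
to it. Byrka and Lewandowski~\cite{BL19} obtained the factor $1.488$.

In facility leasing, every client needs service at a given instant, and facilities are
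rented for periods of $K$ possible lengths. Following Meyerson's work on parking
permits~\cite{Mey05}, Anthony and Gupta~\cite{AG07} gave an $O(K)$-approximation.
Nagarajan and Williamson~\cite{NW13} improved the factor to 3 with the primal-dual method.

De Lima, San Felice and Lee~\cite{LSL16} combined the algorithms of \cite{NW13} and
\cite{CKMN01}, and stated a 3-approximation for the \textbf{facility leasing problem with
penalties} (\textsc{PFLe}). Theirs is the only earlier argument for this result that we
know of. It raises all dual variables simultaneously, builds a conflict graph on the leases
that become paid for, selects a maximal independent set, and buys three copies of each
selected lease. The analysis then separates three kinds of clients and compares the moments
at which different clients stopped raising their variables.

We prove the result without these steps. After trimming the leases to dyadic intervals, we
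eliminate them one at a time, so the induction step concerns just one lease and the
decision whether to buy it. The trimming loses a factor 3 on leasing costs only, and the
induction loses a factor 3 on distances only. The two losses therefore do not multiply.

Several ingredients are borrowed. Rounding leases to nested intervals goes back to
Meyerson~\cite{Mey05}. Giving each facility a radius, and skipping the facility when an open
one is near, is the idea of Mettu and Plaxton~\cite{MP03}; radii that take penalties into
account appear in~\cite{IPP18}. The pattern of reducing costs, recursing and repairing
comes from the local ratio method~\cite{BE85}. What we add is the rule that lowers the
penalties each time a radius is computed. The Mettu--Plaxton algorithm has to visit the
facilities in order of radius; with this rule we can visit the leases in order of length.

The theorem in~\cite{LSL16} is worded as a claim about the pseudocode printed there. Taken
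literally, that claim fails because of a slip in the assignment of clients, as we show in
the appendix. Theorem~\ref{thm:main} proves its intended content with a different algorithm:
the same problem, the same factor and the same linear programming lower bound, with no
additional assumption.

\section{Notation and Problem Definition}

Let $V$ be a set of points with a distance $d : V \times V \to \mathbb{R}_+$ that is
symmetric and obeys the triangle inequality. Each client $j$ in a finite set $D$ has a point
$p_j \in V$, an instant $t_j \in \mathbb{Z}_+$ and a penalty $\pi_j \in \mathbb{R}_+$. A
\textbf{lease} $f$ has a point $p_f \in V$, a time interval $I_f$ and a price
$\gamma_f \in \mathbb{R}_+$. We put $d(j,f) := d(p_j,p_f)$ if $t_j \in I_f$, and
$d(j,f) := \infty$ otherwise. For a finite set $X$ of leases, let
$d(j,X) := \min_{f \in X} d(j,f)$ and
\[
 \cost_\pi(X) := \sum_{f \in X} \gamma_f + \sum_{j \in D} \min\{\pi_j,\, d(j,X)\}.
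\]
Thus each client either uses its nearest active lease or pays its penalty, whichever is
cheaper. A minimum over the empty set is $\infty$, and $x_+ := \max\{x,0\}$.

\begin{problem}[\textsc{PFLe}]
We are given $V$, $d$ and $D$ as above, a set $F \subseteq V$ of facilities, positive
integer lengths $\delta_1,\dots,\delta_K$, and a price $\gamma(p,k) \in \mathbb{R}_+$ for
each $p \in F$ and each type $k \in \{1,\dots,K\}$. For every such $p$ and $k$ and every
$t \in \mathbb{Z}_+$, a lease with point $p$, interval $[t,t+\delta_k)$ and price
$\gamma(p,k)$ is available. Let $\Fcal$ be the set of these leases. The task is to find a
finite $X \subseteq \Fcal$ that minimizes $\cost_\pi(X)$.
\end{problem}

The \textbf{linear relaxation} has nonnegative variables $y_f$, $z_j$ and $x_{jf}$, the last
only for $t_j \in I_f$. It minimizes
$\sum_f \gamma_f y_f + \sum_{j,f} d(j,f)\,x_{jf} + \sum_j \pi_j z_j$ subject to
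$x_{jf} \le y_f$ and $z_j + \sum_f x_{jf} \ge 1$. We do not need it for the comparison with
an optimal solution.

\section{Dyadic Formulation}

Let $\ell_k$ be the power of two with $\ell_k \le \delta_k < 2\ell_k$. A \textbf{dyadic
lease} of type $k$ has a point $p \in F$, an interval $[i\ell_k,(i+1)\ell_k)$ with
$i \in \mathbb{Z}_+$, and price $\gamma(p,k)$. Let $\Lcal$ be the set of dyadic leases whose
interval contains the instant of some client, so that $|\Lcal| \le K|F||D|$. We use three
facts.
\begin{enumerate}
 \item[(i)] If the intervals of two dyadic leases meet, then one contains the other.
 \item[(ii)] A dyadic lease extends to a lease in $\Fcal$ with the same point, start and
 price, since $\ell_k \le \delta_k$.
 \item[(iii)] The interval of a lease in $\Fcal$ is covered by at most three dyadic leases
 with the same point and price. Indeed, an interval that meets four of the intervals
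 $[i\ell_k,(i+1)\ell_k)$ contains two of them, whereas $\delta_k < 2\ell_k$.
\end{enumerate}

\section{Algorithm}

The following procedure takes a set $L \subseteq \Lcal$ and any penalty vector
$\pi \in \mathbb{R}_+^D$. It returns a subset of $L$, together with the penalty vector
$\beta$ that is left at the bottom of the recursion.

\begin{center}
\begin{minipage}{0.92\textwidth}
\textbf{Algorithm} \textsc{Eliminate}$(L,\pi)$
\begin{enumerate}
 \setlength{\itemsep}{1pt}
 \item If $L = \emptyset$, return $(\emptyset,\pi)$.
 \item Let $f$ be a lease in $L$ with a shortest interval.
 \item Let $r \in [0,\infty]$ be the largest value for which the penalties
 $\pi'_j := \min\{\pi_j,\, d(j,f)+r\}$ satisfy
 \begin{equation}\label{eq:radius}
  \sum_{j \in D} \bigl(\pi'_j - 3\,d(j,f)\bigr)_+ \le \gamma_f .
 \end{equation}
 \item Let $(X',\beta) := \textsc{Eliminate}(L \setminus \{f\},\pi')$.
 \item Let $R := \min\{d(p_f,p_g) : g \in X',\ I_g \supseteq I_f\}$.
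 \item If $R \le r$, return $(X',\beta)$. Otherwise return $(X' \cup \{f\},\beta)$.
\end{enumerate}
\end{minipage}
\end{center}

To solve \textsc{PFLe}, we run \textsc{Eliminate}$(\Lcal,\pi)$ and extend each returned
lease as in~(ii). Call the resulting set $\hat X \subseteq \Fcal$.

Informally, line~3 promises that some facility within distance $r$ of $p_f$ will be active
throughout $I_f$. Client $j$ will then never pay more than $d(j,f)+r$, so its penalty may be
capped at that value. If the recursive solution does not keep the promise, line~6 keeps it
by buying $f$.

As a function of $r$, the left side of~\eqref{eq:radius} is continuous, nondecreasing and
piecewise linear. It is zero at $r=0$ and constant for $r \ge \max_j \pi_j$. Hence $r$ is
well defined, and \emph{if $r$ is finite then \eqref{eq:radius} is an equality}.

The running time is polynomial. There are $|\Lcal|+1$ calls, and $r$ is found by scanning at
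most $2|D|$ breakpoints. Since the slopes are integers between $0$ and $|D|$, on rational
input each call multiplies the common denominator of the data by at most $|D|$. So all
numbers have polynomial length.

\section{Analysis}

We show by induction on $|L|$ that, for every $\pi \in \mathbb{R}_+^D$, the output
$(X,\beta)$ of \textsc{Eliminate}$(L,\pi)$ satisfies $0 \le \beta \le \pi$ and
\begin{align}
 \sum_{j \in D} \bigl(\beta_j - 3\,d(j,g)\bigr)_+ &\le \gamma_g
   \quad \text{for every } g \in L, \label{eq:lower}\\
 \cost_\pi(X) &\le \sum_{j \in D} \beta_j. \label{eq:upper}
\end{align}
This is clear for $L = \emptyset$. Otherwise, the induction hypothesis gives
$0 \le \beta \le \pi' \le \pi$. Thus \eqref{eq:lower} holds for $f$ by~\eqref{eq:radius},
and for the other leases by induction. For~\eqref{eq:upper}, it suffices to prove
\begin{equation}\label{eq:step}
 \cost_\pi(X) = \cost_{\pi'}(X) \le \cost_{\pi'}(X').
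\end{equation}

A client with $t_j \notin I_f$ pays the same in all three expressions and contributes
nothing to~\eqref{eq:radius}. So consider a client with $t_j \in I_f$, and write
$d_j := d(j,f)$. Since $f$ is shortest, (i) shows that the leases $g \in X'$ with
$t_j \in I_g$ are exactly those with $I_g \supseteq I_f$. The triangle inequality therefore
gives
\begin{equation}\label{eq:triangle}
 R - d_j \le d(j,X') \le R + d_j,
\end{equation}
where all three terms are infinite if there is no such lease.

We first check that $d(j,X) \le d_j + r$. If $R \le r$ this follows
from~\eqref{eq:triangle}, and otherwise it holds because $f \in X$. Hence capping $\pi_j$ at
$d_j+r$ does not change what $j$ pays under $X$, which is the equality in~\eqref{eq:step}.

The inequality in~\eqref{eq:step} needs proof only if $f$ is bought, that is, if $R > r$.
Then $r$ is finite, and \eqref{eq:triangle} together with $\pi'_j \le d_j + r$ gives
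\[
 d(j,X') \ge r - d_j \ge \pi'_j - 2d_j .
\]
So, with penalties $\pi'$, client $j$ pays at least $\pi'_j - 2d_j$ before $f$ is added, and
at most $d_j$ afterwards. Adding a lease never raises a client's payment, so $j$ saves at
least $(\pi'_j - 3d_j)_+$. Since \eqref{eq:radius} is an equality, the clients together save
at least the price $\gamma_f$. This proves~\eqref{eq:step} and completes the induction.

\medskip

Now let $(X,\beta)$ be the output for $L = \Lcal$ and the original penalties. Given
$f \in \Fcal$, we add up~\eqref{eq:lower} over the at most three dyadic leases from~(iii),
omitting any whose interval contains no client instant. This yields
\begin{equation}\label{eq:real}
 \sum_{j \in D} \bigl(\beta_j - 3\,d(j,f)\bigr)_+ \le 3\gamma_f
 \quad \text{for every } f \in \Fcal.
\end{equation}
Let $Y \subseteq \Fcal$ be any solution. Every client satisfies
\[
 \beta_j \le \min\{\pi_j,\, 3\,d(j,Y)\} + \sum_{f \in Y} \bigl(\beta_j - 3\,d(j,f)\bigr)_+ .
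\]
Indeed, if the minimum is $\pi_j$ we use $\beta_j \le \pi_j$, and otherwise we use the term
of the lease in $Y$ nearest to $j$. Extending leases does not increase the cost, so by
\eqref{eq:upper} and~\eqref{eq:real},
\[
 \cost_\pi(\hat X) \le \cost_\pi(X) \le \sum_{j \in D} \beta_j
 \le \sum_{j \in D} \min\{\pi_j,\, 3\,d(j,Y)\} + 3\sum_{f \in Y} \gamma_f
 \le 3\cost_\pi(Y).
\]

Finally, the vector $\alpha := \beta/3$ satisfies $0 \le \alpha \le \pi$ and,
by~\eqref{eq:real}, $\sum_j (\alpha_j - d(j,f))_+ \le \gamma_f$ for every $f \in \Fcal$.
These are the constraints of the dual of the linear relaxation, whose objective is
$\sum_j \alpha_j$. By weak duality, $\sum_j \beta_j$ is also at most three times the value of
the relaxation. We have proved the following.

\begin{theorem}\label{thm:main}
For every instance of \textsc{PFLe}, the solution $\hat X$ is computed in polynomial time and
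costs at most 3 times the optimum. It even costs at most 3 times the value of the linear
relaxation.
\end{theorem}

\appendix
\section{The Pseudocode of de Lima, San Felice and Lee}

This appendix is not used above. It explains why Theorem~\ref{thm:main} is not stated for
algorithm \textsc{Primal-DualPFLe} as printed in the arXiv paper~\cite{LSL16}.

Take two facilities $u$ and $v$ at distance 1, and lengths $\delta_1 = 1$ and
$\delta_2 = 2$. Let $\gamma(u,2) = 3$, and let the other three prices be 2. All clients
arrive at instant 0. One client $j'$ is at $v$ and has penalty 3. There are also $n \ge 2$
clients at $u$, with distinct positive penalties that sum to 1. Leasing $v$ and paying those
penalties costs 3.

In the dual ascent, the clients at $u$ stop at their penalties before any lease is paid for.
When $\alpha_{j'} = 2$, three leases starting at instant 0 become paid for: the short one at
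$u$ and both at $v$. Client $j'$ reaches all three, so the independent set keeps only the
long lease at $v$. Every client at $u$ reaches the discarded lease at $u$. Lines 18--19 of
the pseudocode therefore connect each of them to $v$, at a total cost of $n$, and the ratio
is at least $n/3$.

The step of the analysis that fails is the inequality $\alpha_j \ge \alpha_{j'}$, for a
client $j$ that was stopped by its penalty. Such a client should be allowed to pay that
penalty. The example thus concerns the printed rule and is no objection to the primal-dual
approach itself.

\end{document}
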